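\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\let\labelindent\relax
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newlist{claims}{enumerate}{1}
\setlist[claims]{label=($\mathrm{C}_{\arabic*}$), leftmargin=2.5em}

\title{\LARGE \bf Trust or Ignore: The Limits of Critic Normalization\\ in Policy Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-CALF combines policies whose critics have different scales by dividing each critic by its best observed value. We determine how much any such mechanism can guarantee when its remaining return is compared, at every time, with that of each constituent policy. Every selection rule, however randomized or adaptive, is dominated by one with fixed weights, at all critic scales simultaneously. For two policies, scale mismatch $R$ and horizon $H$, we find the optimal guarantee exactly. For large $H$ it is asymptotic to $\max\{1/R,1/(H+1)\}$, the better of trusting the raw critics and ignoring them. We also give sharp bounds for the relative-improvement rule of Multi-CALF. With values in $[0,1]$ it guarantees their product, and with costs it loses a harmonic-number factor set by its update threshold.
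\end{abstract}

\section{INTRODUCTION}

Independently trained reinforcement learning (RL) policies can be combined at run time by letting their critics decide which one acts. With exact critics, following the policy of largest value is at least as good as every constituent, from every state \cite{chang,cheng}. Hussing et al.\ \cite{hussing} extend this \emph{max-following} guarantee to critics with small regression error.

Multi-CALF, due to Malaniya et al.\ \cite{multicalf}, is designed for critics on different scales. It compares their relative improvements over the best values observed so far. Its authors analyze goal reaching and report returns above those of both constituents, but prove no bound on the return. The guarantees in the later work \cite{agency,wrapper} also concern goal reaching. We ask what return this normalization can guarantee, and whether another one can do better.

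Incomparable scales also arise when modules have different objectives. That literature offers social-choice obstructions \cite{bhat}, learned arbitrators \cite{simpkins} and variance normalization \cite{ecoffet}. Here all policies share one reward, so the loss can be measured. We know of no earlier sharp bounds on it. Our contributions are:
\begin{itemize}
\item A proof that fixed weights dominate all selection rules, for any number of policies (Theorem~\ref{thm:fixed})
\item The exact finite-horizon optimum for two policies, with a rule attaining it (Theorem~\ref{thm:horizon} and Corollary~\ref{cor:trust})
\item Sharp return bounds for the relative-improvement rule, for rewards and for costs (Theorems~\ref{thm:product} and~\ref{thm:harmonic})
\end{itemize}

\section{PROBLEM STATEMENT}

\subsection{Markov Decision Process and Critics}

An \emph{instance} consists of a Markov decision process with bounded reward $r$, discount $\gamma\in(0,1)$ and initial state $s_0$, together with $K\ge2$ stationary policies $\pi_1,\dots,\pi_K$ and their critics. Let $v_i$ be the value function of $\pi_i$. To isolate the effect of scale, we take the critics to be exact up to unknown factors:
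\[
\hat v_i=c_iv_i,\qquad c\in\R_{>0}^K .
\]
We call $c$ the \emph{scale} and $\max_ic_i/\min_ic_i$ the \emph{mismatch}. A \emph{terminal} state is absorbing and has zero reward. An instance has \emph{horizon} $H$ if it terminates within $H$ steps under all actions.

\subsection{Selectors and Their Guarantees}

\begin{dfn}[Selector]
At each time $t$, a \emph{selector} draws an index $I_t$ and applies $A_t\sim\pi_{I_t}(\bullet\mid S_t)$. The law of $I_t$ is an arbitrary function of the states, critic readings, indices, actions and rewards observed so far.
\end{dfn}

A selector is not given $c$, the transition law or the reward function. Rules with a private random seed are covered by conditioning on the observations.

Write $r_t=r(S_t,A_t)$ and $J_t=\E\sum_{k\ge t}\gamma^{k-t}r_k$. Let $\E_t$ denote expectation given the history up to and including $I_t$. The Bellman equation reads
\begin{equation}\label{eq:bellman}
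v_{I_t}(S_t)=\E_t\bigl[r_t+\gamma v_{I_t}(S_{t+1})\bigr].
\end{equation}

\begin{dfn}[Guarantee]\label{dfn:guarantee}
Fix $\gamma$. The \emph{guarantee} $\alpha_j(c)$ of a selector against $\pi_j$ is the largest $\alpha$ such that
\[
J_t\ge\alpha\,\E\,v_j(S_t)\quad\text{for all }t\ge0
\]
in every instance with scale $c$ and nonnegative rewards.
\end{dfn}

In other words, continuing must always be worth at least a fraction $\alpha$ of handing control to $\pi_j$ for good. This extends the statewise guarantee of max-following to rules with memory. A one-step instance with equal rewards shows that $\alpha_j(c)\le1$.

For $K=2$ and $R>1$, call $\alpha$ \emph{$(R,H)$-achievable} if some selector guarantees $\alpha$ against both policies on all instances with nonnegative rewards, mismatch at most $R$ and horizon $H$. Let $\alpha^*(R,H)$ be the supremum of these $\alpha$.

\subsection{Connection to Multi-CALF}

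\begin{dfn}[Relative-Improvement Rule]\label{dfn:rule}
Fix $\nu>0$ and initialize references $v_i^\dagger=\hat v_i(s_0)$. At time $t$, select the smallest index maximizing
\[
\bigl(\hat v_i(S_t)-v_i^\dagger\bigr)/|v_i^\dagger| .
\]
Then set $v_i^\dagger:=\hat v_i(S_t)$ for every $i$ with $\hat v_i(S_t)-v_i^\dagger\ge\nu$.
\end{dfn}

In \cite{multicalf}, $\pi_1$ is the alternative policy and $\pi_2$ the base policy. A proposal of $\pi_2$ is executed with probability $\rho_t$, where $\sum_t\rho_t<\infty$. For positive critics and horizon $H$, Definition~\ref{dfn:rule} is therefore Multi-CALF with the admissible schedule $\rho_t=\mathbf 1\{t<H\}$.

The absolute value is our addition. Without it, the rule prefers the negative critic that has deteriorated most, and its loss is unbounded after only two steps.

\section{PROPOSED APPROACH}

\subsection{Overview and Key Insight}

A guarantee at one scale forces the selector to switch, with probability bounded away from zero, whenever certain readings appear. The environment can repeat those readings until the switch occurs, and at another scale that switch is a loss. Chaining forced switches shows that the selector must respect consistent exchange rates between the critics. Consistent exchange rates are fixed weights.

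A finite horizon limits the number of repetitions. The selector can then spread a budget of switching probability over time.

\subsection{Action Selection Mechanism}

Let $K=2$, $\sigma=1/R$ and $\alpha\in(\sigma,1]$. For $B\ge\alpha$ put
\begin{equation}\label{eq:F}
F(B)=\frac{\bigl(\sqrt{(B-\alpha)(B^2-\sigma^2)}+\sigma\sqrt\alpha\bigr)^2}{B^2}.
\end{equation}
Set $B_0=1$, and $B_h=F(B_{h-1})$ as long as $B_{h-1}\ge\alpha$. We will see that $B_h$ is the fraction of the active policy's value that can be retained with $h$ steps left. Algorithm~\ref{alg} switches with the least probability that secures $\alpha$ against the other policy.

\begin{algorithm}[t]
\caption{Optimal Two-Policy Selector}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\sigma$, $\alpha$, $H$ with $B_1,\dots,B_H\ge\alpha$
\STATE $I_{-1}:=1$
\FOR{$t=0,\dots,H-1$}
\STATE $i:=I_{t-1}$, \ $j:=3-i$, \ $B:=B_{H-t-1}$
\STATE $x:=\hat v_i(S_t)$, \ $y:=\hat v_j(S_t)$
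\STATE $q:=\dfrac{\alpha y-\sigma x}{By-\sigma x}$ if $\alpha y>\sigma x$, and $q:=0$ otherwise
\STATE $I_t:=j$ with probability $q$, and $I_t:=i$ otherwise
\STATE Apply $A_t\sim\pi_{I_t}(\bullet\mid S_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis: Arbitrary Selectors}

Both impossibility results use one family of deterministic systems.

\begin{dfn}[Tree Instance]
Let $\T$ be a finite, prefix-closed set of words over $\{1,\dots,K\}$. Give each $\omega\in\T$ a label $x_\omega\in\R^K_{>0}$ such that
\begin{equation}\label{eq:consistent}
x_{\omega i}(i)=x_\omega(i)\quad\text{whenever }\omega i\in\T .
\end{equation}
Fix a scale $c$. The states are the words and a terminal state, $s_0$ is the empty word, and $\pi_i$ always plays action $i$. At $\omega$, action $i$ moves to $\omega i$ with zero reward if $\omega i\in\T$. Otherwise it \emph{exits}: it pays $\gamma^{-|\omega|}x_\omega(i)/c_i$ and terminates.
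\end{dfn}

Let $Y$ be the total discounted reward. An exit by action $i$ at $\omega$ gives $Y=x_\omega(i)/c_i$.

\begin{lemma}\label{lem:tree}
The probability of reaching $\omega$, and the law of the index selected there, depend only on the labels of $\omega$ and its prefixes. In particular, they do not depend on $c$. If $\omega$ is reached with positive probability and the selector guarantees $\alpha$ against $\pi_j$ at scale $c$, then
\begin{equation}\label{eq:local}
\E[Y\mid\omega\text{ is reached}]\ge\alpha\,x_\omega(j)/c_j .
\end{equation}
The same holds within the class of instances of horizon $H$.
\end{lemma}

\begin{proof}
Backward induction and \eqref{eq:consistent} give $\hat v_i(\omega)=\gamma^{-|\omega|}x_\omega(i)$. All rewards before the exit vanish. The observations on the way to $\omega$ are thus determined by the labels along the way.

For \eqref{eq:local}, delete every word that is neither a prefix nor an extension of $\omega$. This changes neither the probability $P$ of reaching $\omega$ nor the conditional law of $Y$, and it does not increase the horizon. At time $t=|\omega|$ the state is now $\omega$ or terminal. Hence $J_t=P\gamma^{-t}\E[Y\mid\omega]$ and $\E\,v_j(S_t)=P\gamma^{-t}x_\omega(j)/c_j$.
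\end{proof}

\begin{theorem}[Fixed Weights Dominate]\label{thm:fixed}
For $w\in\R^K_{\ge0}\setminus\{0\}$ put
\[
\alpha^w_j(c)=\frac{w_jc_j}{\max_iw_ic_i}.
\]
The following claims hold for every $\gamma\in(0,1)$:
\begin{claims}
\item Selecting $I_t\in\arg\max_iw_i\hat v_i(S_t)$ gives $\alpha_j(c)\ge\alpha_j^w(c)$ for all $j$ and $c$.
\item For every selector there is a single $w$ such that $\alpha_j(c)\le\alpha^w_j(c)$ for all $j$ and $c$.
\end{claims}
\end{theorem}

\begin{proof}
Claim ($\mathrm C_1$) is the known max-following argument \cite{chang,cheng} with weights inserted. Put $\Phi=\max_iw_i\hat v_i$ and $M=\max_iw_ic_i$. By \eqref{eq:bellman}, $\Phi(S_t)\le\E_t[Mr_t+\gamma\Phi(S_{t+1})]$. Iterating gives $MJ_t\ge\E\,\Phi(S_t)\ge w_jc_j\E\,v_j(S_t)$.

For ($\mathrm C_2$), let $\mathbb J$ be the set of $j$ with $\alpha_j\not\equiv0$. If $\mathbb J$ is empty, any $w$ works. For distinct $i,j\in\mathbb J$ define
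\begin{equation}\label{eq:kappa}
\kappa_{ij}=\inf\Bigl\{\frac{c_j}{c_i\,\alpha_j(c)}:\alpha_j(c)>0\Bigr\}\in[0,\infty).
\end{equation}

\textit{Step (i): Forced switches.}
Let $k>\kappa_{ij}$. Choose $c$ with $\theta:=c_j/(kc_i)<\alpha_j(c)$, and put $\eta_0=\min_lc_l/c_i$. In any tree, consider a word $\omega$ reached with positive probability such that
\[
x_\omega(j)=k\,x_\omega(i),\qquad x_\omega(l)\le\eta_0\,x_\omega(i)\quad(l\ne i,j).
\]
We claim that $j$ is selected at $\omega$ with probability at least $\alpha_j(c)-\theta$.

By Lemma~\ref{lem:tree}, we may delete all proper extensions of $\omega$ and use scale $c$. Every exit other than $j$ then gives $Y\le x_\omega(i)/c_i=\theta x_\omega(j)/c_j$, so the claim follows from \eqref{eq:local}. Note that $\eta_0$ and the positive bound $\alpha_j(c)-\theta$ depend on neither the tree nor $\omega$.

\textit{Step (ii): Cycles.}
We show that, for distinct $i_0,\dots,i_L\in\mathbb J$ with $L\ge1$,
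\begin{equation}\label{eq:cycle}
\kappa_{i_0i_1}\cdots\kappa_{i_{L-1}i_L}\,\kappa_{i_Li_0}\ge1 .
\end{equation}
Fix $k_\ell>\kappa_{i_{\ell-1}i_\ell}$ and put $y_0=1$, $y_\ell=k_1\cdots k_\ell$.

Build a tree of depth $N$ whose words have stages in $\{0,\dots,L-1\}$, with the root at stage $0$. The label at stage $\ell$ has entry $y_\ell$ at $i_\ell$, entry $y_{\ell+1}$ at $i_{\ell+1}$, and $\eta>0$ elsewhere. At depths less than $N$, action $i_\ell$ leads to a child of stage $\ell$. If $\ell+1<L$, action $i_{\ell+1}$ leads to a child of stage $\ell+1$. All other actions exit, as do all actions at depth $N$. Condition \eqref{eq:consistent} holds.

For all small $\eta$, Step (i) gives $q>0$, independent of $\eta$ and $N$, such that $i_{\ell+1}$ is selected with probability at least $q$ at each visited word of stage $\ell$. Each stage thus lasts at most $1/q$ steps in expectation. By Markov's inequality, depth $N$ is reached with probability at most $L/(qN)$. For \emph{every} scale $c$, therefore,
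\[
\frac{\alpha_{i_0}(c)}{c_{i_0}}\le\E\,Y\le\frac{y_L}{c_{i_L}}+\frac{\eta+\frac{L}{qN}\max_\ell y_\ell}{\min_lc_l}.
\]
Let $\eta\to0$ and $N\to\infty$. By \eqref{eq:kappa}, $\kappa_{i_Li_0}\ge1/y_L$. Letting $k_\ell\downarrow\kappa_{i_{\ell-1}i_\ell}$ proves \eqref{eq:cycle}.

\textit{Step (iii): Weights.}
We use the shortest-path construction of revealed preference theory \cite{afriat,varian}. By \eqref{eq:cycle} with $L=1$, all $\kappa_{ij}$ are positive. For $i\in\mathbb J$, let $w_i$ be the infimum of the products of $\kappa$ along walks in $\mathbb J$ that start at $i$, the empty walk counting as $1$. Removing a cycle does not increase a product, so a simple path attains the infimum. Hence $w_i>0$, and $w_i\le\kappa_{ij}w_j$. Put $w_i=0$ outside $\mathbb J$.

By \eqref{eq:kappa}, $\alpha_j(c)\le w_jc_j/(w_ic_i)$ for distinct $i,j\in\mathbb J$. This also holds for $i=j$. Minimizing over $i$ proves ($\mathrm C_2$) for $j\in\mathbb J$. For the remaining $j$, both sides vanish.
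\end{proof}

\begin{corollary}\label{cor:pair}
For every selector, all $i\ne j$ and all scales $c,c'$,
\[
\alpha_i(c)\,\alpha_j(c')\le\frac{c_i/c_j}{c_i'/c_j'} .
\]
Consequently, the best guarantee against all policies under mismatch at most $R$ is $1/R$, attained by comparing the raw critics. A selector that is unaffected by rescaling individual critics has a positive guarantee against at most one policy, even if the critics are exact.
\end{corollary}

\begin{proof}
Take $w$ from ($\mathrm C_2$). If $w_iw_j=0$, the left side vanishes. Otherwise multiply $\alpha_i(c)\le w_ic_i/(w_jc_j)$ by $\alpha_j(c')\le w_jc'_j/(w_ic'_i)$. Under mismatch $R$ the right side can equal $R^{-2}$, and equal weights attain $1/R$. For a rescaling-invariant selector, the left side is constant while the right side can be arbitrarily small.
\end{proof}

The trees above may be very deep. The next theorem says exactly what is gained by bounding their depth.

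\begin{theorem}[Exact Finite-Horizon Optimum]\label{thm:horizon}
Let $K=2$, $R>1$ and $H\ge1$. A number $\alpha\in(1/R,1]$ is $(R,H)$-achievable if and only if $B_1,\dots,B_H$ are all defined and at least $\alpha$. In that case Algorithm~\ref{alg} achieves it.
\end{theorem}

\begin{proof}
\textit{Step (i): A one-step problem.}
Let $B>\alpha$ and $\kappa\ge0$. Let $q(\kappa)$ be the least $q\in[0,1]$ with
\begin{equation}\label{eq:need}
qB\kappa+(1-q)\sigma\ge\alpha\kappa .
\end{equation}
It equals $(\alpha\kappa-\sigma)/(B\kappa-\sigma)$ if $\alpha\kappa>\sigma$, and $0$ otherwise. Put $g(\kappa)=(1-q(\kappa))B+q(\kappa)\sigma\kappa$.

For $\kappa\le\sigma/\alpha$ we have $g=B$. For $\kappa\ge\sigma/\alpha$, the number $d=\alpha-q(\kappa)B$ ranges over $(0,\alpha]$, and $\kappa=\sigma(1-q(\kappa))/d$. Substitution gives
\[
g=B^{-2}\,(B-\alpha+d)\bigl(B^2-\sigma^2+\alpha\sigma^2/d\bigr).
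\]
By Cauchy--Schwarz this is at least $F(B)$, with equality at $d^2=\alpha\sigma^2(B-\alpha)/(B^2-\sigma^2)$. This $d$ lies in $(0,\alpha)$ because $\sigma^2<\alpha B$. Denoting the corresponding $\kappa$ by $\kappa_B$, we get
\begin{equation}\label{eq:min}
\min_\kappa g(\kappa)=g(\kappa_B)=F(B)\le B,\qquad\sigma\kappa_B\le B .
\end{equation}
The last inequality follows from $g(\kappa_B)\le B$ and $q(\kappa_B)>0$.

\textit{Step (ii): Sufficiency.}
Since $F(\alpha)=\sigma^2/\alpha<\alpha$, the hypothesis gives $B_h\in(\alpha,1]$ for $h<H$. Let $Z_t$ be the expected remaining return of Algorithm~\ref{alg}, given the history before $I_t$ is drawn. In the algorithm's notation at time $t$, we show by backward induction that
\begin{equation}\label{eq:ind}
c_iZ_t\ge B_{H-t}\,x,\qquad c_jZ_t\ge\max\{\sigma x,\alpha y\}.
\end{equation}
At $t=H$ all terms vanish.

For $t<H$, let $Q_l=\E_t[r_t+\gamma Z_{t+1}]$ when $I_t=l$. We have $r_t\ge0$, $B\le1$ and $c_{3-l}\ge\sigma c_l$. Hence \eqref{eq:bellman} and \eqref{eq:ind} at time $t+1$ give
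\[
c_lQ_l\ge B\,\hat v_l(S_t),\qquad c_{3-l}Q_l\ge\sigma\,\hat v_l(S_t).
\]
Averaging over $I_t$ yields
\begin{align*}
c_iZ_t&\ge(1-q)Bx+q\sigma y\ge F(B)\,x,\\
c_jZ_t&\ge(1-q)\sigma x+qBy=\max\{\sigma x,\alpha y\}.
\end{align*}
The first line uses \eqref{eq:min} with $\kappa=y/x$, and is trivial if $x=0$. This proves \eqref{eq:ind}. Since $B_{H-t}\ge\alpha$, we obtain $Z_t\ge\alpha\max_lv_l(S_t)$.

\textit{Step (iii): Necessity.}
Fix a selector that achieves $\alpha$. Let $c^{(i)}$ be the scale with entry $1$ at $i$ and $R$ at the other index.

Consider a word $\omega$ of length $H-h$ whose proper prefixes are labeled so that the selector plays $\omega$ with positive probability. Such words exist for each $h$, as constant labels show. Let $i$ be the last letter of $\omega$, and $x$ the $i$th entry of its parent's label. For the empty word take $i=1$ and $x=1$.

We prove by induction on $h$ that $B_h\ge\alpha$, and that every such path extends to a tree of horizon $H$ with
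\begin{equation}\label{eq:adv}
\E[Y\mid\omega\text{ is played}]\le B_h\,x\quad\text{at scale }c^{(i)} .
\end{equation}
For $h=0$, let the last letter of $\omega$ exit.

Let $h\ge1$, $B=B_{h-1}$ and $j=3-i$. Label $\omega$ with $x$ at $i$ and $\kappa x$ at $j$, where $\kappa>0$. By Lemma~\ref{lem:tree}, the probability $q$ of selecting $j$ at $\omega$ is the same in the two trees below. An action of probability zero may simply exit.

In the first tree, $i$ exits and $\omega j$ is extended by the induction hypothesis. At scale $c^{(j)}$, inequality \eqref{eq:local} gives \eqref{eq:need}.

In the second tree, $j$ exits and $\omega i$ is extended by the induction hypothesis. At scale $c^{(i)}$,
\begin{equation}\label{eq:second}
\alpha\le\E[Y\mid\omega]/x\le(1-q)B+q\sigma\kappa .
\end{equation}

For $\kappa=1$, adding \eqref{eq:need} and \eqref{eq:second} gives $B+\sigma\ge2\alpha$. So $B>\alpha$ and Step (i) applies. Now take $\kappa=\kappa_B$. Then \eqref{eq:need} gives $q\ge q(\kappa_B)$. By \eqref{eq:min}, the right side of \eqref{eq:second} is nonincreasing in $q$, and so is at most $F(B)=B_h$. The second tree thus proves both \eqref{eq:adv} and $B_h\ge\alpha$.
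\end{proof}

\begin{corollary}[Trust or Ignore]\label{cor:trust}
For all $R>1$ and $H\ge1$,
\begin{equation}\label{eq:sandwich}
\max\Bigl\{\frac1R,\frac1{H+1}\Bigr\}\le\alpha^*(R,H)\le\frac{1+H/R}{H+1}.
\end{equation}
The lower bound is tight up to a factor $1+O(H^{-1/5})$, uniformly in $R$. With unrestricted mismatch the optimum is exactly $1/(H+1)$, attained without reading the critics.
\end{corollary}

\begin{proof}
Equal weights give $1/R$. Next, consider the selector that changes index at time $t$ with probability $1/(t+2)$, independently of everything else, starting from $I_{-1}=1$. From any history, it keeps its previous index during $t,\dots,H-1$ with probability $(t+1)/(H+1)$. It uses the other index throughout with probability $1/(H+1)$. It therefore guarantees $1/(H+1)$ at every scale.

Let $\alpha>\sigma$ be achievable. By \eqref{eq:min}, $B_h\le g(1)=B_{h-1}+\sigma-\alpha$. Hence $\alpha\le1-H(\alpha-\sigma)$, which is the upper bound. Letting $R\to\infty$ settles unrestricted mismatch.

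Finally, let $\delta\in(0,1)$ and suppose that $e:=\sigma/\alpha\le1-\delta$. Put $b_h=B_h/\alpha\ge1$. By \eqref{eq:F}, $(B\sqrt{F(B)}-\sigma\sqrt\alpha)^2=(B-\alpha)(B^2-\sigma^2)$, which rearranges to
\[
(b_{h-1}-b_h)(b_{h-1}-1)=(\sqrt{b_h}-e)^2 .
\]
Either $b_{h-1}-b_h>1$ or $b_{h-1}-1\le b_h$. In both cases
\[
b_{h-1}-b_h\ge(1-e/\sqrt{b_h})^2 .
\]
This decrement is always at least $\delta^2$, so at most $\delta^{-4}$ indices have $b_h<\delta^{-2}$. At all other indices it is at least $(1-\delta)^2$. Since $b_0=1/\alpha$, we get $H\le\delta^{-4}+1/(\alpha(1-\delta)^2)$. For $H>\delta^{-4}$ it follows that
\[
\alpha^*(R,H)\le\max\Bigl\{\frac{1}{(1-\delta)R},\frac{1}{(1-\delta)^2(H-\delta^{-4})}\Bigr\}.
\]
Take $\delta=H^{-1/5}$.
\end{proof}

\subsection{Theoretical Analysis: Relative Improvements}

We now turn to Definition~\ref{dfn:rule} and consider only the total return $J_0$. By Theorem~\ref{thm:fixed}, any fixed weights give $J_0\ge\min_iv_i(s_0)$ at every scale. Updating the references replaces this minimum by a product.

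In both examples below, $\pi_i$ always plays action $i$. Wherever action $i$ is not described, it pays the stated value $v_i$ and terminates.

\begin{theorem}[Product Law]\label{thm:product}
Suppose that $r\ge0$, $v_i\le1$ and $u_i:=v_i(s_0)>0$ for all $i$. The relative-improvement rule satisfies:
\begin{claims}
\item $J_0\ge\prod_iu_i$ for all $c$, $\nu$ and $\gamma$.
\item Given $u$, $c$ and $\nu$ with $\nu<\min_ic_i(1-u_i)$, for every $\gamma$ close enough to $1$ there is such an instance, with $2K-1$ nonterminal states, in which $J_0=\gamma^{-2(K-1)}\prod_iu_i$.
\end{claims}
\end{theorem}

\begin{proof}
Let $m_i(t)\in(0,1]$ be the value of $v_i^\dagger/c_i$ used at time $t$. It is nondecreasing in $t$. The index $I_t$ maximizes $v_i(S_t)/m_i(t)$, so it attains the maximum in
\[
\Psi_t=\max_i\;v_i(S_t)\prod_{j\ne i}m_j(t).
\]
Multiplying \eqref{eq:bellman} by $\prod_{j\ne I_t}m_j(t)\le1$ gives $\Psi_t\le\E_t[r_t+\gamma\Psi_{t+1}]$. Iterating yields $J_0\ge\Psi_0=\prod_iu_i$.

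For ($\mathrm C_2$), take states $(k,0)$ for $k\le K$ and $(k,1)$ for $k<K$, with $s_0=(1,0)$. Put $z_1=u_1$, and $z_k=u_k/\gamma^2$ for $k\ge2$. For $\gamma$ near $1$ we have $z_k\le\gamma^2$ and $c_k(\gamma-z_k)\ge\nu$. Let $v_k=u_k$ at all these states, except that
\[
v_k(k,0)=z_k,\qquad v_k(k,1)=\gamma,\qquad v_k(k+1,0)=1 .
\]
For $k<K$, action $k$ moves from $(k,0)$ to $(k,1)$ with probability $z_k/\gamma^2$ and otherwise terminates. From $(k,1)$ it moves to $(k+1,0)$. These steps pay nothing, and the stated values satisfy the Bellman equations.

At $s_0$ the tie goes to index $1$. At $(k,1)$ only critic $k$ exceeds its reference, so $k$ is selected and $m_k$ becomes $\gamma$. At $(k+1,0)$, critics $k$ and $k+1$ have relative improvements $\gamma^{-1}-1$ and $\gamma^{-2}-1$, and no other improves. So $k+1$ is selected. The return is $\prod_kz_k$.
\end{proof}

For costs, the threshold $\nu$ becomes decisive. Define the increasing concave function
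\[
\psi(y)=\int_0^y\frac{du}{\lceil u\rceil},
\]
so that $\psi(n)=1+\frac12+\dots+\frac1n$ for integers $n\ge1$.

\begin{theorem}[Harmonic Law]\label{thm:harmonic}
Suppose that $r\le0$ and that all $v_i$ are negative at nonterminal states. Put $C=\max_i|v_i(s_0)|$ and $D=\max_i|\hat v_i(s_0)|/\nu$. The relative-improvement rule, run until termination, satisfies:
\begin{claims}
\item $|J_0|\le\bigl(1+(K-1)\psi(D)\bigr)C$ for all $c$ and $\gamma$.
\item For every integer $n\ge1$ there are finite instances with exact critics along which $\gamma\to1$, $D\downarrow n$ and $|J_0|/C\to1+(K-1)\psi(n)$.
\end{claims}
\end{theorem}

\begin{proof}
We use a potential involving the running extrema, as in Burkholder's method for maximal inequalities \cite{osekowski}.

\textit{Step (i): The potential.}
Put $x_i=Dv_i/v_i(s_0)$ and $m_i=Dv_i^\dagger/\hat v_i(s_0)$. Each $m_i$ starts at $D$, stays positive, and drops by at least $1$ when updated. The rule minimizes $x_i(S_t)/m_i$. Call the minimum $z_t$. With the references sorted as $m_{(1)}\ge\dots\ge m_{(K)}$, define
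\[
W(z,m)=m_{(1)}\Bigl(z+\sum_{k\ge2}\psi(m_{(k)})\Bigr).
\]
For $z\ge0$ this is nondecreasing in every argument.

We need the inequality
\begin{equation}\label{eq:psi}
\psi(b)-\psi(a)\ge1-a/b\qquad(0\le a\le b-1).
\end{equation}
The mean of $\lceil u\rceil$ over $[b-1,b]$ is $b$, so this interval contributes at least $1/b$ by Jensen's inequality. On $[a,b-1]$ we have $\lceil u\rceil\le b$. Together these give \eqref{eq:psi}.

\textit{Step (ii): Updates do not raise the potential.}
Let $i=I_t$, and let $m$ and $m'$ be the references before and after the update at time $t$. We claim that
\begin{equation}\label{eq:update}
W(z_t,m)\ge W\bigl(x_i(S_t)/m_i',\,m'\bigr).
\end{equation}
By monotonicity, it suffices to treat an update of reference $i$ alone, from $b$ to $a\le b-1$. Let $y$ be the largest other reference. The terms of the remaining $K-2$ references cannot increase, so it is enough to show that
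\begin{multline*}
\max(b,y)\bigl(a/b+\psi(\min(b,y))\bigr)\\
\ge\max(a,y)\bigl(1+\psi(\min(a,y))\bigr).
\end{multline*}
For $y\ge b$ this is \eqref{eq:psi}. For $y\le a$ it reads $b\psi(y)\ge a\psi(y)$. On $[a,b]$ the difference of the two sides is $a+b\psi(y)-y(1+\psi(a))$. This is concave in $y$ and nonnegative at both endpoints, which proves \eqref{eq:update}.

\textit{Step (iii): The upper bound.}
Let $W_t=W(z_t,m)$ before termination and $W_t=0$ afterwards. By \eqref{eq:bellman},
\[
x_i(S_t)\ge\E_t\bigl[D|r_t|/C+\gamma x_i(S_{t+1})\bigr].
\]
Insert this in \eqref{eq:update}, and use $m'_{(1)}\ge m'_i$ and $x_i(S_{t+1})/m_i'\ge z_{t+1}$. The result is $W_t\ge\E_t[D|r_t|/C+\gamma W_{t+1}]$. Iterating gives $D|J_0|/C\le W_0=D(1+(K-1)\psi(D))$.

\textit{Step (iv): Sharpness.}
After rescaling the rewards we may take $\nu=1$. Fix $\eta,p\in(0,1)$ and put $D=n+\eta$. The main states are $(i,k)$ for $i<K$ and $0\le k\le n$, together with $(K,0)$. The initial state is $(1,0)$. At main states all $|v_l|$ equal $D$, except that
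\[
|v_i(i,k)|=D-k,\qquad|v_i(i+1,0)|=\eta/\gamma .
\]
For $i<K$, action $i$ has no cost at $(i,k)$. If $k=n$, it moves to $(i+1,0)$. If $k<n$, it moves to $(i,k+1)$ with probability $1-p$, and to a side state $(i,k)^*$ with probability $p$.

At $(i,k)^*$ let $|v_i|=L_k$, where
\[
\gamma\bigl(pL_k+(1-p)(D-k-1)\bigr)=D-k .
\]
Thus $\gamma pL_k\ge1$. At the same state let $|v_K|=(1-p)DL_k/(D-k)$, and $|v_l|=DL_k/(D-k)$ for $l\ne i,K$. All Bellman equations hold, and $C=D$.

At $(i,0)$, the ratio $x_l/m_l$ exceeds $1$ for $l<i$ and equals $1$ for $l\ge i$. At $(i,k)$ with $k\ge1$, only the ratio of $i$ is below $1$, and $m_i$ is updated to $D-k$. So $i$ is selected at every $(i,k)$. At $(i,k)^*$ we have $m_i=D-k$, $m_K=D$ and all $m_l\le D$, so $K$ is selected.

Seen from $(i,k)$, the side state contributes a cost of at least $(1-p)D/(D-k)$. The state $(K,0)$ costs $D$. As $p\to0$ and $\gamma\to1$, the discounted probability of reaching each main state tends to $1$. Hence
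\[
\liminf\frac{|J_0|}{C}\ge1+(K-1)\sum_{k=0}^{n-1}\frac1{n+\eta-k}.
\]
Let $\eta\downarrow0$ and combine with ($\mathrm C_1$).
\end{proof}

\subsection{Relation to Goal Reaching}

Every instance constructed above terminates in bounded time under all actions. To place it in the continuous setting of \cite{multicalf}, replace the states by disjoint compact intervals with uniform transition densities. Take the terminal interval, centered at the origin, as the goal set, and send the rest of the line there. The position inside an interval only gives the selector independent randomness. All policies then reach the goal, so the losses do not come from a conflict between reward and goal reaching.

Conversely, any selector can hand control to a goal-reaching policy at a fixed time $T$. It then inherits goal reaching as in \cite[Theorem~1]{multicalf}. With rewards in $[0,1]$, this lowers $J_0$ by at most $\gamma^T/(1-\gamma)$.

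\section{WORKED EXAMPLES}

The figures below are evaluations of the formulas above. No simulation is involved.

\subsection{Multi-CALF with Its Published Schedule}

Take the instance of Theorem~\ref{thm:product} with $K=2$, exact critics, $u_1=u_2=u\le0.5$, $\gamma=0.99$ and $\nu\le0.4$. Use the schedule $\rho_t=0.8\cdot0.99^t$ of \cite{multicalf}. The base policy is proposed only at $t=2$, so the full algorithm returns
\[
(1-\rho_2)u+\rho_2u^2/\gamma^2=0.21592\,u+0.8\,u^2 .
\]
Table~\ref{tab} shows that this falls well below both constituents.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
\textbf{Policy} & $u=0.5$ & $u=0.1$ & $u=0.01$\\
\hline
Either constituent & 0.5 & 0.1 & 0.01\\
Max-following & 0.5 & 0.1 & 0.01\\
Multi-CALF & 0.308 & 0.0296 & 0.00224\\
\hline
\end{tabular}
\caption{Expected return with three nonterminal states}
\label{tab}
\end{table}

\subsection{Room for Better Normalizations}

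The episodes in \cite{multicalf} have $H=1000$ steps. For mismatch $R=10$, comparing the raw critics guarantees $0.1$, and by \eqref{eq:sandwich} no selector guarantees more than $0.1009$. With unrestricted mismatch the optimum is $1/1001$.

\section{CONCLUSION}

Adapting the normalization of critics during an episode cannot improve on the guarantees of fixed weights. For two policies and a long finite horizon, it is asymptotically optimal either to trust the critics as given or to ignore them. Normalizing by best observed values can do much worse than every constituent, by amounts that the product and harmonic laws determine sharply.

These are worst-case results, and they do not contradict gains on particular tasks. Theorems~\ref{thm:fixed} and~\ref{thm:horizon} concern guarantees required at every time, and the selector has no information on the scale from earlier episodes. They show that better guarantees require further information, such as calibration before deployment. The exact finite-horizon optimum for more than two policies remains open.

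\end{document}
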